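\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\MA}{\mathcal{M}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Covariance Operator Estimation under Arbitrary Observations:\\
Convexity, Lengthscale, and Ensemble Kalman Filters}
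\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples of a Gaussian random field are needed to estimate, with small relative error, the covariance of arbitrary linear observations of the field. For every convex cone of covariance operators, we prove that the minimax risk is polynomially equivalent to a single expected supremum. For fields with correlation lengthscale $\lambda$ in dimension $d\ge2$, we show that sparsity gives no exponential improvement: the sample complexity is of order $\lambda^{-d/2}$. It drops to $\log(\lambda^{-d})$ if the field is a sum of independent local sources. We use the theory to construct ensemble Kalman updates that are nearly optimal for every observation operator, with an ensemble size that depends only logarithmically on the signal-to-noise ratio.
\end{abstract}

\section{Introduction}

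An ensemble Kalman update weighs the data against the covariance $A\CC A^*$ of the observed forecast, where $\CC$ is the forecast covariance and $A$ the observation operator. Al-Ghattas, Chen, Sanz-Alonso, and Waniorek \cite{ACSW} proved that thresholding estimates $\CC$ in operator norm from about $\log(\lambda^{-d})$ samples when the field has lengthscale $\lambda$ in dimension $d$, whereas the sample covariance needs $\lambda^{-d}$. Such a bound says little about $A\CC A^*$ when this matrix is much smaller than $\|A\|^2\|\CC\|$, as it is for nonlocal observations of a nearly conserved quantity. Nonlocal observations and physical balances are also where localization is known to cause trouble in practice \cite{Campbell,Kepert}. This paper determines which covariance models admit an exponential improvement that holds for \emph{all} observation operators.

Our first contribution is a characterization of the sample complexity of every convex covariance model. Sharp results are available for the sample covariance \cite{KL} and for particular sparse and banded classes \cite{BL,CZ,ACSW2,AS2}. Projections onto structured sets are studied in \cite{SC,SW}, and constrained estimation under corruption in \cite{OJN}. It is also known that sign constraints alone can regularize regression \cite{SH}, precision matrix estimation \cite{SGJ}, and sparse covariance fitting \cite{JJ}; our upper bound uses this idea. The main result is the converse. If a certain expected supremum is not small, then for some observation operator every estimator fails. The proof uses only convexity and loses no factor depending on the dimension. The statement is analogous to the equivalence of learnability and uniform convergence in \cite{ABCH}, with the observation operator in place of the input distribution.

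Our second contribution is to find the minimax rates at small lengthscale. In operator norm, banded and sparse covariances can be estimated from logarithmically many samples in every dimension \cite{ACSW,ACSW2}. Uniformly over observation operators, we show that finite-range covariances need logarithmically many samples if $d=1$, but order $\lambda^{-d/2}$ if $d\ge2$. The lower bound holds even if the sparsity pattern is known and the samples are fully observed. For a general pattern, the obstruction is its treewidth and not the number of entries per row. The exponential improvement is restored if the field is generated by independent local sources, although thresholding does not attain it.

Our third contribution is an ensemble Kalman update whose error is small compared with the posterior spread. The one-step bounds in \cite{AS,ACSW} depend polynomially on the norms of the observation operator and the noise precision, and the multi-step results in \cite{Tong,CSW} on localization assume local observations. We allow any observation operator, and the signal-to-noise ratio enters only through a logarithm. The method is a damped and constrained version of Anderson's reweighted least squares \cite{Anderson}; recursive preconditioning has been used in a similar way for private estimation \cite{KLSU}.

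Section \ref{sec:main} presents the three main theorems. They are proved in Sections \ref{sec:convex}, \ref{sec:small}, and \ref{sec:enkf}, and Section \ref{sec:conclusions} discusses their limitations.

\medskip
\noindent\textbf{Notation.} We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. Constants are universal, except that under Assumption \ref{ass:small} they may depend on its parameters $b$ and $d$. We denote the Euclidean, operator, and Frobenius norms by $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$, the Frobenius inner product by $\ip{\cdot}{\cdot}$, the semidefinite order by $\preceq$, and the positive part of a symmetric matrix by $X_+$.

\section{Main Results}\label{sec:main}

Subsection \ref{ss:convex} treats general convex models, Subsection \ref{ss:small} fields with small lengthscale, and Subsection \ref{ss:enkf} ensemble Kalman updates.

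\subsection{Estimation in Convex Covariance Models}\label{ss:convex}

Let $u,u_1,\dots,u_N$ be i.i.d.\ centered Gaussian fields in $L^2(D)$, $D=[0,1]^d$, with covariance operator $\CC$, and let $\widehat\CC=N^{-1}\sum_n u_n\otimes u_n$. Any separable Hilbert space may replace $L^2(D)$. An \emph{observation operator} is a bounded linear map $A:L^2(D)\to\R^m$, with $m$ arbitrary.

\begin{assumption}\label{ass:cone}
The model $\K\neq\{0\}$ is a convex cone of covariance operators.
\end{assumption}

In other words, the model is closed under rescaling and under addition of independent fields. Put $\K_A=\{A\CC A^*:\CC\in\K\}$, and let $\Pi_A$ be the Frobenius projection onto its closure. The \emph{projection estimator} of $A\CC A^*$ is $\Pi_A(A\widehat\CC A^*)$. It has no tuning parameter. Define
\begin{align}
R_N(\K)&:=\sup_A\ \inf_{\widetilde M}\ \sup_{\CC\in\K:\,A\CC A^*\ne0}
\frac{\E\|\widetilde M-A\CC A^*\|_F^2}{\|A\CC A^*\|_F^2},\label{eq:risk}\\
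\delta_N(\K)&:=\sup_A\ \E\sup_{T\in\K_A:\,\Tr T=1}\Big|\frac1N\sum_{n=1}^N g_n^\top Tg_n-1\Big|.\label{eq:delta}
\end{align}
Here $A$ ranges over observation operators with $\K_A\ne\{0\}$, the estimator $\widetilde M$ is a function of $Au_1,\dots,Au_N$, and the $g_n$ are independent standard Gaussian vectors. We write $R_N^{\rm full}\le R_N$ for the risk when $\widetilde M$ may depend on the entire fields $u_1,\dots,u_N$.

\begin{theorem}\label{thm:convex}
Under Assumption \ref{ass:cone}, for every $N\ge1$,
\[
\big(1\wedge\delta_N(\K)\big)^{48}\lesssim R_N(\K)\lesssim 1\wedge\delta_N(\K).
\]
If $\delta_N(\K)\le1$, the projection estimator satisfies the upper bound.
\end{theorem}

Thus, along any sequence of models and sample sizes, $R_N\to0$ if and only if $\delta_N\to0$, and in that case the projection estimator is consistent. The exponent $48$ is not optimized. It cannot be smaller than $2$, since a single ray has $\delta_N\asymp N^{-1/2}$ and $R_N\asymp N^{-1}$. For fields built from a dictionary, the theorem gives the sample complexity up to a constant factor.

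\begin{corollary}\label{cor:dictionary}
Let $\K$ be generated by the operators $\varphi\otimes\varphi$, $\varphi\in\mathcal D\subset L^2(D)$, and set
\[
\mathsf w:=\sup_A\ \E\sup_{\varphi\in\mathcal D:\,A\varphi\ne0}\frac{|g^\top A\varphi|}{|A\varphi|},\qquad g\sim\Nc(0,I).
\]
Then $R_N(\K)\lesssim\mathsf w/\sqrt N$ for all $N$, and $R_N(\K)\gtrsim1$ for $N\le\mathsf w^2/2$. If $\mathcal D$ lies in a union of $J$ subspaces of dimension at most $r$, then $\mathsf w^2\lesssim r+\log J$.
\end{corollary}

No sparsity of the weights or incoherence of the dictionary is required. For later use, we also record the variability of the projection when the model may be misspecified. Let
\[
\rho_N(\K):=\sup_A\ \sup_{0\neq M\succeq0}\frac{\E\|\Pi_A(\widehat M)-\Pi_A(M)\|_F^2}{\|M\|_F^2},
\]
where $\widehat M$ is the sample covariance of $N$ draws from $\Nc(0,M)$. Clearly $R_N\le\rho_N$. Proposition \ref{prop:upper} shows that
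\begin{equation}\label{eq:rho}
\rho_N\lesssim\delta_N\ \text{ if }\delta_N\le1,\qquad
\rho_N\le\frac{2\sqrt k}{N}\ \text{ if $\K$ spans a space of dimension $k$.}
\end{equation}

\subsection{Small Lengthscale Regime}\label{ss:small}

\begin{assumption}\label{ass:small}
The domain $D$ is divided into cubic cells of side $\lambda$, where $1/\lambda\geq 2$ is an integer. Each cell carries a $b$-dimensional space of square-integrable functions supported in it, with $b\ge3$. The direct sum of these spaces is $V_\lambda$.
\end{assumption}

The local spaces may consist of polynomials or smooth bumps, for instance. We compare three cones $\MA_\lambda\subset\Sp_\lambda\subset\Un_\lambda$:
\begin{enumerate}[label=(\roman*)]
\item The \emph{unstructured} model $\Un_\lambda$ contains all covariance operators with range in $V_\lambda$.
\item The \emph{sparse} model $\Sp_\lambda$ contains those whose kernel vanishes on every pair of cells that do not touch.
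\item The \emph{local source} model $\MA_\lambda$ contains the sums of elements of $\Un_\lambda$ that are each supported on the cells around one vertex.
\end{enumerate}
The last model describes nonstationary moving averages with unknown filters.

\begin{theorem}\label{thm:small}
Suppose that Assumption \ref{ass:small} holds, $d\ge2$, and $\lambda$ is sufficiently small. Then
\[
R_N(\Un_\lambda)\asymp1\wedge\frac{\lambda^{-d}}N,\qquad
R_N(\Sp_\lambda)\asymp1\wedge\frac{\lambda^{-d/2}}N,\qquad
R_N(\MA_\lambda)\asymp1\wedge\sqrt{\frac{\log(\lambda^{-d})}N},
\]
where the last lower bound is asserted for $N\le\lambda^{-d/2}$. The same rates hold for $R_N^{\rm full}$. The upper bounds also hold for $d=1$, and in that case $\Sp_\lambda=\MA_\lambda$.
\end{theorem}

In a cellwise orthonormal basis, the elements of $\Sp_\lambda$ have a bounded number of entries per row. Thresholding therefore estimates all of them in relative operator norm from $O(\log\lambda^{-d})$ samples \cite{BL}. Theorem \ref{thm:small} shows that this guarantee does not carry over to the observed quantities, whatever estimator is used. In our hard examples for $d=2$, each observation integrates the field along one row and one column of cells.

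\begin{remark}
Thresholding is inadequate on $\MA_\lambda$ even if it recovers the support exactly. Take one basis function per cell along a path through all $p=\lambda^{-d}$ cells. Let $\Sigma=\operatorname{tridiag}(-1,2,-1)\in\MA_\lambda$, and let $A$ sum the coordinates, so that $A\Sigma A^\top=2$. Keeping only the tridiagonal entries of the sample covariance $\widehat\Sigma$ gives the estimate $\ip{3I-\Sigma}{\widehat\Sigma}$. Its variance is $2\|(3I-\Sigma)\Sigma\|_F^2/N\ge4(p-2)/N$. It thus needs $N\gtrsim\lambda^{-d}$, while the projection estimator needs only $N\gtrsim\log(\lambda^{-d})$. \qed
\end{remark}

The difference between $d=1$ and $d\ge2$ is an instance of a general criterion. For a graph $\mathsf G$ on $p$ vertices, let $\Sp(\mathsf G)$ be the cone of positive semidefinite matrices whose off-diagonal entries vanish outside the edges of $\mathsf G$.

\begin{proposition}\label{prop:treewidth}
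There is a universal $c>0$ such that, for every graph of treewidth $\mathsf t\ge1$,
\[
1\wedge\frac{\mathsf t^{\,c}}{N}\lesssim R_N^{\rm full}(\Sp(\mathsf G))\le R_N(\Sp(\mathsf G))\lesssim\sqrt{\frac{\mathsf t+\log p}{N}}.
\]
\end{proposition}

Hence a family of sparsity patterns has sample complexity polylogarithmic in $p$ if and only if its treewidth is polylogarithmic in $p$.

\subsection{Application to Ensemble Kalman Updates}\label{ss:enkf}

Let $y=Au+\eta$, where $\eta\sim\Nc(0,\Gamma)$ with $\Gamma\succ0$, and where $u$, $\eta$, and the forecast ensemble $u_1,\dots,u_N$ are independent. The posterior mean is $\mu=\mathsf K(\CC)y$, with gain $\mathsf K(\CC)=\CC A^*(A\CC A^*+\Gamma)^{-1}$. Put $B=\Gamma^{-1/2}A$ and $M=B\CC B^*$. The posterior spread of the observed field is
\[
d_s:=\E|B(u-\mu)|^2=\Tr\big(M(I+M)^{-1}\big),
\]
also called the degrees of freedom for signal. We seek an analysis whose mean square distance from $B\mu$ is a small fraction of $d_s$.

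Suppose that a bounded operator $\CC_0\succeq\CC$ is known. It may be very crude. Set
\[
\kappa=\Tr(B\CC_0B^*),\qquad \tau=\lceil10\log(2+\kappa N)\rceil,\qquad N'=\lfloor N/(2\tau+1)\rfloor.
\]
Split the ensemble into $2\tau+1$ batches of size $N'$, and let $\widehat M_t$ be the sample covariance of the $Bu_n$ in batch $t$. Starting from $M_0=B\CC_0B^*$, compute for $0\le t<2\tau$
\begin{equation}\label{eq:iteration}
S_t=I+M_t,\qquad
T_t=\operatorname*{argmin}_{T\in\overline{\K_B}}\big\|S_t^{-1/2}(T-\widehat M_t)S_t^{-1/2}\big\|_F,\qquad
M_{t+1}=\frac{M_t+T_t}2.
\end{equation}
Each step is a convex program. Let $\widetilde M=M_t$ for an independent uniform $t\in\{\tau,\dots,2\tau-1\}$, and define the analysis
\[
\widetilde h=\widetilde M(I+\widetilde M)^{-1}\Gamma^{-1/2}y.
\]
If $\K_B$ is closed, then $\widetilde h=B\mathsf K(\widetilde\CC)y$, where $\widetilde\CC$ is a convex combination of $\CC_0$ and elements of $\K$. Otherwise this holds up to an arbitrarily small error.

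\begin{theorem}\label{thm:enkf}
In parts (i) and (ii), suppose that Assumption \ref{ass:cone} holds, $N'\ge1$, and $\rho:=\rho_{N'}(\K)\le1/100$.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta$ be the Frobenius distance from $M$ to $\K_B$, so that $\beta=0$ if $\CC\in\K$. Then
\[
\E|\widetilde h-B\mu|^2\lesssim\rho\,d_s+\beta^2+N^{-1}.
\]
\item Let $\CC\in\K$, let $Q:L^2(D)\to\R^k$ be bounded and linear, and let $\sigma^2\ge\|Q\CC Q^*\|$ be known. Then the ensemble determines a gain $\mathsf K_Q$ such that
\[
\E|\mathsf K_Qy-Q\mu|^2\lesssim\rho\big(\sigma^2d_s+\Tr(Q\CC Q^*)\big)+\sigma^2N^{-1}.
\]
\item In the setting of Theorem \ref{thm:small} with $d\geq2$ and $\Gamma=I$, there are $A$ and $\CC_0$, with $\kappa\lesssim\lambda^{-9d}$, for which the following holds. For every $N$ and every measurable rule $h=h(y,u_1,\dots,u_N)$, some $\CC\in\Sp_\lambda$ with $\CC\preceq\CC_0$ and $d_s\asymp\lambda^{-d/2}$ satisfies
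\[
\E|h-B\mu|^2\gtrsim\Big(1\wedge\frac{\lambda^{-d/2}}N\Big)d_s.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:rho}, the error in (i) is at most $\varepsilon d_s+O(1/N)$ once
\[
N\gtrsim\tau\,\varepsilon^{-2}\log(\lambda^{-d})\quad\text{for }\MA_\lambda,
\qquad\qquad
N\gtrsim\tau\,\varepsilon^{-1}\lambda^{-d/2}\quad\text{for }\Sp_\lambda.
\]
Part (iii) shows that the second requirement is sharp up to the logarithm $\tau$. Part (ii) covers unobserved quantities. For example, let $Q$ list the coordinates in $V_\lambda$, and let $\Tr\CC\asymp1$ and $\sigma^2\asymp\lambda^d$, as in \cite{ACSW}. Since $d_s\le b\lambda^{-d}$, the mean square error in $L^2(D)$ is $O(\rho+1/N)$ for all $A$ and $\Gamma$. Both upper bounds also apply to the distance between a perturbed-observation particle, not used in the gain, and its mean-field counterpart, because its innovation has twice the covariance of $y$.

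\begin{remark}
The term $\beta$ accommodates continuous dictionaries. Let $\theta\mapsto\varphi_\theta$ be an $\ell$-Lipschitz map from $([0,1]^k,|\cdot|_\infty)$ to the unit sphere of $L^2(D)$, and let $\CC=\int\varphi_\theta\otimes\varphi_\theta\,d\pi(\theta)$ for any finite measure $\pi$. Rounding $\theta$ to a grid of spacing $h$ gives $\beta\le2\ell h\|B\|^2\Tr\CC$, while $\mathsf w^2\lesssim k\log(2/h)$. A polylogarithmic ensemble therefore suffices for superpositions of Gaussian bumps or wave packets at all scales down to $\lambda$, whose kernels need not be sparse. \qed
\end{remark}

\section{Estimation in Convex Covariance Models}\label{sec:convex}

We use standard facts on Gaussian concentration, Gaussian comparison, and random matrices from \cite{Vershynin}. We use Fano's inequality in the following form. If $J$ laws have Kullback--Leibler divergence at most $h$ from a common law, then every test among them errs, under at least one of them, with probability at least $1-(h+\log2)/\log J$.

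Taking $A$ scalar in \eqref{eq:risk} and \eqref{eq:delta}, and testing between the variances $1$ and $1+N^{-1/2}$, gives
\begin{equation}\label{eq:trivial}
N^{-1}\lesssim R_N\le1,\qquad\delta_N\gtrsim N^{-1/2}.
\end{equation}
Here $R_N\le1$ comes from the zero estimator.

\subsection{The Projection Estimator}

\begin{lemma}\label{lem:Z}
Let $Z=\sup_{T\in\mathcal T}|N^{-1}\sum_ng_n^\top Tg_n-1|$, where $\mathcal T$ is a set of positive semidefinite matrices of unit trace. If $\mathbb P[Z>2]\le1/2$, then $\E[Z+Z^2]\lesssim\E[1\wedge Z]+N^{-2}$.
\end{lemma}

\begin{proof}
The variable $F=\sup_T(N^{-1}\sum_ng_n^\top Tg_n)^{1/2}$ is an $N^{-1/2}$-Lipschitz function of $(g_n)$, and $\mathbb P[F\le\sqrt3]\ge1/2$. Hence $\E(F-\sqrt3)_+^4\lesssim N^{-2}$. If $F\le2$, then $Z\le3$ and $Z+Z^2\le12(1\wedge Z)$. If $F>2$, then $Z+Z^2\le2F^4\lesssim(F-\sqrt3)^4$.
\end{proof}

\begin{proposition}\label{prop:upper}
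Under Assumption \ref{ass:cone}, both bounds in \eqref{eq:rho} hold.
\end{proposition}

\begin{proof}
Write the samples as $M^{1/2}g_n$, and let $Z$ be the inner supremum in \eqref{eq:delta} for the observation operator $M^{1/2}A$, with $Z=0$ if its index set is empty. Then $|\ip{\widehat M-M}{S}|\le Z\ip MS$ for all $S\in\overline{\K_A}$. Let $T=\Pi_A(\widehat M)$ and $T'=\Pi_A(M)$. Projections onto closed convex sets are firmly nonexpansive, and $\|T'\|_F\le\|M\|_F$. Therefore
\[
\|T-T'\|_F^2\le\ip{\widehat M-M}{T-T'}\le Z\ip M{T+T'}\le Z\|M\|_F\big(2\|M\|_F+\|T-T'\|_F\big).
\]
It follows that $\|T-T'\|_F^2\le(4Z+Z^2)\|M\|_F^2$. If $\delta_N\le1$, Markov's inequality, Lemma \ref{lem:Z}, and \eqref{eq:trivial} give the first bound.

For the second, let $(E_j)$ be an orthonormal basis of the span of $\K_A$. It has at most $k$ elements. Since $\Pi_A$ factors through the orthogonal projection onto this span,
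\[
\E\|T-T'\|_F^2\le\sum_j\operatorname{Var}\ip{\widehat M}{E_j}=\frac2N\sum_j\ip{E_j}{ME_jM}
\le\frac{2\sqrt k}N\Big(\sum_j\|ME_jM\|_F^2\Big)^{1/2}.
\]
The last factor is at most $\|M\otimes M\|_F=\|M\|_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

Set $n=2N$. For a bounded set $\mathcal X$ of symmetric $n\times n$ matrices, let
\[
w(\mathcal X)=n^{-3/2}\,\E\sup_{X\in\mathcal X}\ip GX,
\]
where $G$ has independent standard Gaussian entries. For $A$ with values in $\R^n$, let $\Y_A=\{Y\in\K_A:\Tr Y=n\}$, which is convex. We first bound $\delta_N$ by the width of such a set. We then show that the width cannot come only from large eigenvalues. Finally, we turn the remaining width into a testing problem.

\begin{lemma}\label{lem:haar}
If $P$ is a uniformly random orthogonal projection of rank $1\le k\le n/2$, then $\E\sup_{X\in\mathcal X}\ip{P-\frac knI}{X}\lesssim n\,w(\mathcal X)$.
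\end{lemma}

\begin{proof}
Realize $P$ as the spectral projection of $G_s=(G+G^\top)/2$ onto its $k$ largest eigenvalues. By orthogonal invariance and $\E\Tr G_s=0$, we have $\E[G_s\mid P]=a(P-\frac knI)$. Here $a$ is at least the expected average of the $n/2$ largest eigenvalues. This average is positive for every $n$, and of order $\sqrt n$ by the semicircle law. Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:reduction}
It holds that $1\wedge\delta_N\lesssim\sup_Aw(\Y_A)+N^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $A$ with values in $\R^m$ and a finite set $\mathcal T\subset\K_A$ of unit-trace matrices, and define $Z$ as in Lemma \ref{lem:Z}. Let $\Xi$ be a standard Gaussian $n\times m$ matrix, and $P$ an independent uniform projection of rank $N$. Choose $T\in\mathcal T$ to maximize $|a-1|$, where
\[
a=N^{-1}\ip P{\Xi T\Xi^\top},\qquad a'=N^{-1}\ip{I-P}{\Xi T\Xi^\top}.
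\]
Then $|a-1|$ has the law of $Z$. Given $P$, the matrix $T$ is independent of $(I-P)\Xi$, so $\E|a'-1|\le\sqrt{2/N}$. Moreover,
\[
1\wedge|a-1|\le4\frac{|a-a'|}{a+a'}+2|a'-1|.
\]
This is trivial if $|a'-1|\ge1/2$, and otherwise follows from $a+a'\le|a-a'|+3$.

The matrix $Y=n\,\Xi T\Xi^\top/\Tr(\Xi T\Xi^\top)$ lies in $\Y:=\Y_{\Xi A}$ and satisfies $\ip{2P-I}Y=n(a-a')/(a+a')$. Centering at one element of $\Y$ shows that $w(\Y\cup-\Y)\le2w(\Y)+n^{-1/2}$. Lemma \ref{lem:haar}, applied conditionally on $\Xi$, now gives
\[
\E[1\wedge Z]\lesssim\sup_{A'}w(\Y_{A'})+N^{-1/2}.
\]
Finally, $1\wedge\E Z\lesssim\E[1\wedge Z]+N^{-2}$. This is trivial if $\E[1\wedge Z]>1/2$, and otherwise follows from Lemma \ref{lem:Z}. Take suprema over $\mathcal T$ and $A$.
\end{proof}

In the next two lemmas, fix $\Y=\Y_A$ and $\Lambda\ge4$, and set
\[
f(y)=\frac{\Lambda y}{\Lambda+y},\qquad\omega=w\big(\{f(Y):Y\in\Y\}\big).
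\]
Note that $\omega\lesssim1$, since $\ip G{f(Y)}\le n\|G\|$.

\begin{lemma}\label{lem:spikes}
It holds that $w(\Y)\lesssim\omega^{1/2}+\Lambda^{-1/4}+n^{-1/4}$.
\end{lemma}

\begin{proof}
Write $Y=f(Y)+Y^\sharp+Y^\flat$, where $Y^\sharp$ is obtained by applying $y\mapsto\lfloor y^2/(\Lambda+y)\rfloor$ to $Y$. The eigenvalue of $Y^\flat\succeq0$ corresponding to $y$ is at most $1\wedge(y^2/\Lambda)\le y/\sqrt\Lambda$. So $Y^\flat$ contributes $O(\Lambda^{-1/2})$ to the width, and $f(Y)$ contributes $\omega$.

We have $0\preceq Y^\sharp\preceq Y$, and $Y^\sharp$ has rank at most $k=\lceil n/\sqrt\Lambda\rceil\le n/2$. Its spectrum is a partition of an integer not exceeding $n$, so there are $e^{O(\sqrt n)}$ possible spectra. Since $\|Y^\sharp\|_F\le n$, Gaussian concentration allows us to fix the spectrum at a cost of $O(n^{-1/4})$ in width. It thus suffices to treat a finite subset of $\Y$ on which $Y^\sharp=O_Y\Delta O_Y^\top$. Here $\Delta$ is a fixed diagonal $k\times k$ matrix with $\Tr\Delta\le n$, and $O_Y$ has orthonormal columns.

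Since $\|O\Delta O^\top-O'\Delta O'^\top\|_F\le2\|(O-O')\Delta\|_F$, the Sudakov--Fernique inequality gives
\[
\E\max_Y\ip G{Y^\sharp}\le2\,\E\max_Y\ip{G'}{O_Y\Delta}=2\,\E\ip XV.
\]
Here $G'$ is a standard Gaussian $n\times k$ matrix, $Y$ now denotes the maximizer, $X=G'\Delta^{1/2}$, and $V=O_Y\Delta^{1/2}$. In particular, $VV^\top\preceq Y$.

Let $P$ be the projection onto the column space of $G'$. By convexity, $\bar Y=\E[Y\mid P]$ belongs to $\Y$. By rotation invariance,
\[
\E[XX^\top\mid P]=\frac{n\Tr\Delta}kP\preceq\frac{n^2}kP.
\]
Let $Q$ be the spectral projection of $\bar Y$ onto $[0,\Lambda]$. Then $Q\bar YQ\preceq2f(\bar Y)$ and $\operatorname{rank}(I-Q)\le n/\Lambda$. Using Lemma \ref{lem:haar} for the first estimate, we obtain
\[
\E\|PQV\|_F^2\le2\,\E\ip P{f(\bar Y)}\lesssim k+n\omega,\qquad
\E\|(I-Q)X\|_F^2\le\frac{n^3}{k\Lambda}\le\frac{n^2}{\sqrt\Lambda}.
\]
Also $\E\|X\|_F^2\le n^2$ and $\|V\|_F^2\le n$. Since $X=PX$, the Cauchy--Schwarz inequality yields
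\[
\E\ip XV=\E\ip X{PQV}+\E\ip{(I-Q)X}V\lesssim n\sqrt{k+n\omega}+n^{3/2}\Lambda^{-1/4}.
\]
Divide by $n^{3/2}$ and use $k/n\le\Lambda^{-1/2}+1/n$.
\end{proof}

\begin{lemma}\label{lem:fano}
It holds that $\omega^{10}\lesssim\Lambda^7R_N$.
\end{lemma}

\begin{proof}
Put $h=\omega^2n^2/(8\Lambda)$. If $h$ is below a universal constant, the claim follows from \eqref{eq:trivial} and $\omega\lesssim1$. We may therefore assume that $h$ is large.

\emph{Step 1: A packing.} Let $\F\subset\Y$ be maximal such that the matrices $f(Y)$, $Y\in\F$, are $\omega\sqrt n/2$-separated in Frobenius norm. Since $\|f(Y)\|_F^2\le\Lambda n$ and $\E\|G\|_F\le n$,
\[
\omega n^{3/2}\le\sqrt{2\Lambda n\log|\F|}+\omega n^{3/2}/2.
\]
Hence $\log|\F|\ge h$. Let $\bar Y$ be the average of $\F$. Its range contains the range of every $Y\in\F$, and from now on we work in this range. The matrices $Y'=\bar Y^{-1/2}Y\bar Y^{-1/2}$ average to the identity, so at least half of them satisfy $\Tr Y'\le2n$.

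\emph{Step 2: Removing large eigenvalues.} The dual Sudakov inequality \cite[Section 3.3]{LT} states that, for any norm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp(c(\E\|g\|_*/\epsilon)^2)$ balls of radius $\epsilon$ in that norm. Thus the Frobenius ball of radius $\sqrt{2n}$ can be covered by $\exp(O(n^2/\ell))$ operator-norm balls of radius $\sqrt\ell$. Take $\ell=c_1\Lambda^2/\omega^2$ with $c_1\ge384$ sufficiently large. By the pigeonhole principle, there are $\F'\subset\F$ and $Y_0\in\F'$ such that
\[
\log|\F'|\ge h/2,\qquad \Tr Y'\le2n,\qquad\|Y'^{1/2}-Y_0'^{1/2}\|\le2\sqrt\ell\qquad(Y\in\F').
\]
Let $P$ project onto the orthogonal complement of all eigenvectors of $Y_0'$ and of $\bar Y$ with eigenvalue larger than $\ell$. Its range has codimension at most $3n/\ell$. Moreover, $\|\bar Y^{1/2}P\|\le\sqrt\ell$ and $\|Y'^{1/2}P\|\le3\sqrt\ell$ on $\F'$. Hence $Y''=PY'P$ satisfies $\|Y''\|_F^2\le18\ell n$.

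\emph{Step 3: The separation survives.} For positive semidefinite $Y$ and $\widetilde Y$,
\[
f(Y)-f(\widetilde Y)=\Lambda^2(\Lambda+Y)^{-1}(Y-\widetilde Y)(\Lambda+\widetilde Y)^{-1}.
\]
So $f$ increases neither the rank nor the Frobenius norm of a difference. Also $\|f(Y)-f(\widetilde Y)\|\le\Lambda$. The matrix $\widetilde Y=\bar Y^{1/2}Y''\bar Y^{1/2}$ differs from $Y$ by a matrix of rank at most $6n/\ell$, whence
\[
\|f(Y)-f(\widetilde Y)\|_F\le\Lambda\sqrt{6n/\ell}\le\omega\sqrt n/8.
\]
For distinct $Y_1,Y_2\in\F'$, it follows that
\[
\ell\,\|Y_1''-Y_2''\|_F\ge\|\widetilde Y_1-\widetilde Y_2\|_F\ge\omega\sqrt n/4.
\]

\emph{Step 4: Testing.} Let $A'=P\bar Y^{-1/2}A$, and let $\alpha^2=c_2\omega^2/(\Lambda\ell)$ with $c_2$ small. Since $\K_A$ is a convex cone, it contains $\bar Y+\alpha Y$. Thus $\Sigma_Y=P+\alpha Y''$ belongs to $\K_{A'}$, and $\|\Sigma_Y\|_F^2\lesssim n$. The divergence of $N$ samples from $\Nc(0,\Sigma_Y)$ from $N$ samples from $\Nc(0,P)$ is at most $N\alpha^2\|Y''\|_F^2/4\le h/8$. By Fano's inequality, every test among $\F'$ errs with probability at least $1/2$ under some hypothesis. Consequently,
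\[
R_N\gtrsim\frac{\alpha^2\omega^2}{\ell^2}\asymp\frac{\omega^4}{\Lambda\ell^3}\asymp\frac{\omega^{10}}{\Lambda^7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The upper bound follows from Proposition \ref{prop:upper} and \eqref{eq:trivial}. For the lower bound, take $\Lambda=4R_N^{-1/12}$. Lemma \ref{lem:fano} gives $\omega\lesssim R_N^{1/24}$. Lemma \ref{lem:spikes} and \eqref{eq:trivial} then give $w(\Y_A)\lesssim R_N^{1/48}$ for every $A$. Conclude by Lemma \ref{lem:reduction}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dictionary}]
By convexity, the supremum in \eqref{eq:delta} may be restricted to $T=\theta\theta^\top$ with $\theta=A\varphi/|A\varphi|$. The matrix deviation inequality and its tail bound \cite[Section 9.1]{Vershynin} give $\delta_N\lesssim\mathsf w/\sqrt N+\mathsf w^2/N$. Keeping only the first sample gives $\delta_N\ge\mathsf w^2/N-1$. Now apply Theorem \ref{thm:convex}. For the last claim, the norm of the projection of $g$ onto a subspace of dimension at most $r$ is $1$-Lipschitz with mean at most $\sqrt r$. Hence $\mathsf w\le\sqrt r+\sqrt{2\log J}$.
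\end{proof}

\section{Small Lengthscale Regime}\label{sec:small}

The lower bounds embed a dense estimation problem in a sparse one. We start from two standard packings, which are constructed in Appendix \ref{app:A}.

\begin{lemma}\label{lem:packing}
Fix $c_0>0$ and let $m$ be sufficiently large. There is a finite family $\F$ of $m\times m$ matrices with $I/2\preceq X\preceq2I$ such that
\[
\log|\F|\ge c_0\Big(1+N\max_{X\in\F}\|X-I\|_F^2\Big),\qquad
\min_{X\ne X'}\|X-X'\|_F^2\gtrsim m\varepsilon,
\]
with a constant depending on $c_0$, in each of the following cases:
\begin{enumerate}[label=(\Alph*)]
\item $N\ge1$ and $\varepsilon=1\wedge(m/N)$.
\item $N\le2m$ and $\varepsilon=1\wedge\sqrt{(\log m)/N}$, and every $X\in\F$ is entrywise nonnegative and diagonally dominant.
\end{enumerate}
\end{lemma}

Suppose that we find covariances $\Sigma_X$, for $X\in\F\cup\{I\}$, and an observation operator $A$ such that
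\begin{equation}\label{eq:embedding}
A\Sigma_XA^\top=X,\qquad
\operatorname{KL}\big(\Nc(0,\Sigma_X)\,\|\,\Nc(0,\Sigma_I)\big)\lesssim\|X-I\|_F^2.
\end{equation}
For large $c_0$, Fano's inequality shows that every test based on $N$ full samples errs with probability at least $1/2$ for some $X$. Since $\|X\|_F^2\le4m$, any model containing the $\Sigma_X$ has $R_N^{\rm full}\gtrsim\varepsilon$.

To obtain \eqref{eq:embedding}, we add strong noise that is invisible to $A$ and masks everything else. Large weights are used in the same way to contract edges in the spectral theory of graph minors \cite{CdV}.

\begin{lemma}\label{lem:hiding}
Let $A\in\R^{m\times p}$ have rank $m$, and let $L\succeq0$ have kernel $\operatorname{range}(A^\top)$ and nonzero eigenvalues at least $\gamma>0$. For $t>0$, put $\epsilon=(t\gamma)^{-1/2}$. There are an invertible $J$ and a linear map $\mathcal R$ such that, for every symmetric $E$,
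\[
J^\top(tL+E)J=\begin{pmatrix}AEA^\top&0\\0&I\end{pmatrix}+\mathcal R(E),\qquad
\|\mathcal R(E)\|_F\le(2\|A\|\epsilon+\epsilon^2)\|E\|_F.
\]
\end{lemma}

\begin{proof}
Take $J=(A^\top\ \ U)$, where the columns of $U$ are orthogonal eigenvectors spanning the range of $L$, scaled so that $tU^\top LU=I$. Then $\|U\|\le\epsilon$, and the nonzero blocks of $\mathcal R(E)$ are $AEU$, its transpose, and $U^\top EU$.
\end{proof}

The exponent $d/2$ comes from the next lemma.

\begin{lemma}\label{lem:routing}
If $d\ge2$, there are $m\in[\lambda^{-d/2}/2,\lambda^{-d/2}]$ sets of cells, each connected through faces, such that any two sets share a cell and each cell lies in at most three sets.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{0,\dots,\lambda^{-1}-1\}$. If $d=2j$, index the cells by $(x,x')\in\mathcal I^j\times\mathcal I^j$ and take the sets $\{x=a\}\cup\{x'=a\}$, $a\in\mathcal I^j$.

If $d=2j+1$, put $\ell=\lfloor\lambda^{-1/2}\rfloor$ and use the cells $(x,x',z)$ with $0\le z<\ell^2$. For $a\in\mathcal I^j$ and $0\le s<\ell$, take
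\[
\{x=a,\ \lfloor z/\ell\rfloor=s\}\ \cup\ \{x'=a,\ z\equiv s\bmod\ell\}\ \cup\ \{x'=a,\ x=(s,0,\dots,0)\}.
\]
The third piece is a line joining the slices of the second. The first is a box that meets the second at $(a,a,\ell s+s)$. The sets $(a,s)$ and $(a',s')$ share the cell $(a,a',\ell s+s')$, and each cell lies in at most one piece of each kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The cones $\Un_\lambda$ and $\Sp_\lambda$ span spaces of dimension $O(\lambda^{-2d})$ and $O(\lambda^{-d})$, so their upper bounds follow from \eqref{eq:rho}. For $\MA_\lambda$, apply Corollary \ref{cor:dictionary} with $r=2^db$ and $J=(1+1/\lambda)^d$. If $d=1$, the elements of $\Sp_\lambda$ are block tridiagonal. A step of block Cholesky elimination, with a pseudoinverse if necessary, removes a positive semidefinite matrix supported on the first two cells. It leaves a positive semidefinite block tridiagonal matrix on the cells after the first. By induction, $\Sp_\lambda=\MA_\lambda$.

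It remains to bound $R_N^{\rm full}$ from below. For $\Un_\lambda$, use Lemma \ref{lem:packing} (A) with $m=\lambda^{-d}$ and $\Sigma_X=X$.

For the other models, take the sets of Lemma \ref{lem:routing}. In each cell, assign distinct orthonormal basis functions to the sets that contain it. This gives $p\le3\lambda^{-d}$ coordinates, divided into $m$ groups. Choose a spanning tree of each group whose edges join adjacent cells. Let $L$ be the sum of the Laplacians of these trees, and let $A$ sum the coordinates in each group. Then $\ker L=\operatorname{range}(A^\top)$ and $\|A\|\le\sqrt p$, and the nonzero eigenvalues of $L$ are at least $p^{-2}$.

For groups $a\ne a'$, let $v_{aa'}$ be the sum of their two basis vectors in a shared cell. Let $v_a$ be any basis vector of group $a$. Define
\[
E(X)=\sum_{a<a'}X_{aa'}v_{aa'}v_{aa'}^\top+\sum_a\Big(X_{aa}-\sum_{a'\ne a}X_{aa'}\Big)v_av_a^\top,\qquad
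\Sigma_X=p^8L+E(X).
\]
Then $A\Sigma_XA^\top=X$ and $\|E(X)\|_F\le2\sum_{a,a'}|X_{aa'}|\le2p\|X\|_F$. By Lemma \ref{lem:hiding}, $J^\top\Sigma_XJ$ differs from $\operatorname{diag}(X,I)$ by a matrix that is linear in $X$ and has Frobenius norm at most $6p^{-3/2}\|X\|_F$. For $I/2\preceq X\preceq2I$ and $p\ge48$, this is at most $1/4$. Hence $J^\top\Sigma_XJ$ has spectrum in $[1/4,9/4]$, and $\|J^\top(\Sigma_X-\Sigma_I)J\|_F\lesssim\|X-I\|_F$. The divergence is invariant under $J$, and for such spectra it is bounded by a constant times the squared Frobenius distance. This proves \eqref{eq:embedding}.

In particular, $\Sigma_X$ is positive definite. It only couples equal or adjacent cells, so it belongs to $\Sp_\lambda$, and family (A) gives the second lower bound. For family (B), all coefficients in $E(X)$ are nonnegative, and $L$ is a sum of rank-one terms on adjacent cells. Thus $\Sigma_X\in\MA_\lambda$, which gives the third.
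\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:treewidth}]
The graph $\mathsf G$ is contained in a chordal graph with at most $p$ maximal cliques, each of size at most $\mathsf t+1$. A positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices supported on its cliques \cite{AHMR}. Corollary \ref{cor:dictionary} gives the upper bound.

For the lower bound, let $\mathsf H_m$ be the grid on $\{0,\dots,m\}^2$, with an extra vertex in each square joined to its four corners. This graph is planar. Denote the grid and extra variables by $z_{ij}$ and $z'_{ij}$, and let $L\in\Sp(\mathsf H_m)$ have quadratic form
\[
\sum_{i,j<m}\big[(z_{ij}-z_{i+1,j}-z'_{ij})^2+(z_{i,j+1}-z_{i+1,j+1}-z'_{ij})^2\big]+\sum_{i\le m}z_{ii}^2.
\]
Its kernel consists of the vectors $z_{ij}=x_i-x_j$, $z'_{ij}=x_i-x_{i+1}$, with $x\in\R^m$ and $x_0=0$. Let $A^\top$ be this parametrization. The forms $(x_i-x_j)^2$ span all quadratic forms in $x$, so every symmetric $X$ equals $AE(X)A^\top$ for a diagonal $E(X)$ that is linear in $X$. By Lemma \ref{lem:hiding}, for large $t$ the matrices $tL+E(X)$ are positive definite and satisfy \eqref{eq:embedding} on family (A).

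Suppose that $\mathsf H_m$ is a minor of $\mathsf G$. Its vertices then correspond to disjoint trees in $\mathsf G$. Place each diagonal entry of $tL+E(X)$ at a vertex of the corresponding tree, and each nonzero off-diagonal entry on an edge joining the two trees. Add $t'$ times the sum of the tree Laplacians, and compose $A$ with summation over the trees. Apply Lemma \ref{lem:hiding} again and let $t'\to\infty$. The new matrices become positive definite on the union of the trees, and their divergences converge to the previous ones. Since the family is finite, \eqref{eq:embedding} holds in $\Sp(\mathsf G)$, and $R_N^{\rm full}\gtrsim1\wedge(m/N)$.

A graph that excludes a planar graph on $v$ vertices as a minor has treewidth bounded by a universal polynomial in $v$ \cite{CC}. For large $\mathsf t$, we may therefore take $m\ge\mathsf t^{\,c}$. For bounded $\mathsf t$, the bound $1/N$ for estimating one variance suffices.
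\end{proof}

\section{Application to Ensemble Kalman Updates}\label{sec:enkf}

The projections in \eqref{eq:iteration} are accurate only in Frobenius norm, so $S_t$ may be a poor preconditioner in some directions. We control underestimated and overestimated directions separately. For the latter we use the following lemma, proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:scalar}
Let $\psi(x)=x-(x\wedge1)/3$. Suppose that nonnegative numbers satisfy $x_{t+1,i}\le\psi(x_{t,i})+e_{t,i}$, with $\max_ix_{0,i}\le\log(1+\kappa)$ and $\sum_ix_{0,i}\le\kappa$. Then
\[
\frac1\tau\sum_{t=\tau}^{2\tau-1}\sum_i(x_{t,i}\wedge1)^2\lesssim\frac1N+\frac1\tau\sum_{t=0}^{2\tau-1}\sum_ie_{t,i}^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:enkf} (i)]
Put $\Sigma=I+M$ and $H=M\Sigma^{-1}$, and define
\[
W_t=S_t^{-1/2}\Sigma S_t^{-1/2},\quad V_t=S_t^{-1/2}MS_t^{-1/2},\quad
E_t=S_t^{-1/2}(T_t-M)S_t^{-1/2},\quad p_t=\|(W_t-I)_+\|_F.
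\]
The matrix $W_t'=\Sigma^{1/2}S_t^{-1}\Sigma^{1/2}$ has the spectrum of $W_t$, and $V_t$ has the spectrum of
\[
H^{1/2}W_t'H^{1/2}\preceq H+H^{1/2}(W_t'-I)_+H^{1/2}.
\]
Since $0\preceq H\preceq I$, it follows that $\|V_t\|_F\le\sqrt{d_s}+p_t$. Conditionally on the earlier batches, $S_t^{-1/2}T_tS_t^{-1/2}$ is the projection estimator for the observation operator $S_t^{-1/2}B$. Since $S_t\succeq I$, the distance from $V_t$ to the corresponding cone is at most $\beta$. Therefore
\begin{equation}\label{eq:noise}
(\E\|E_t\|_F^2)^{1/2}\le\sqrt\rho\,\big(\sqrt{d_s}+(\E p_t^2)^{1/2}\big)+\beta.
\end{equation}

\emph{Underestimated directions.} Let $F=S_t^{-1/2}S_{t+1}S_t^{-1/2}=(I+W_t+E_t)/2$. Since $T_t\succeq0$, we have $F\succeq I/2$. The matrix $W_{t+1}-I$ has the spectrum of
\[
F^{-1/2}W_tF^{-1/2}-I=I-F^{-1}-F^{-1/2}E_tF^{-1/2}
\preceq\tfrac12(W_t-I)+\tfrac12E_t-F^{-1/2}E_tF^{-1/2},
\]
where we used $I-F^{-1}\preceq F-I$. The map $X\mapsto\|X_+\|_F$ is monotone and $1$-Lipschitz, so $p_{t+1}\le\frac12p_t+\frac52\|E_t\|_F$. Also $p_0=0$, because $\CC\preceq\CC_0$. Combining this with \eqref{eq:noise} and $\sqrt\rho\le1/10$ gives, for all $t$,
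\begin{equation}\label{eq:under}
\E p_t^2+\E\|E_t\|_F^2\lesssim\rho d_s+\beta^2.
\end{equation}

\emph{Overestimated directions.} Let $x_{t,i}$ be the positive part of the logarithm of the $i$th largest eigenvalue of $\Sigma^{-1}S_t$. With $S'=(S_t+\Sigma)/2\succeq S_t/2$, we can write
\[
S_{t+1}=S'^{1/2}(I+E')S'^{1/2}\preceq S'^{1/2}e^{E'}S'^{1/2},\qquad\|E'\|_F\le\|E_t\|_F.
\]
For positive definite $X$ and $Y$, the difference between the ordered log-eigenvalues of $XY$ and of $Y$ is majorized by the log-eigenvalues of $X$ \cite[Corollary III.4.6]{Bhatia}. Apply this with $X=e^{E'}$ and $Y=S'^{1/2}\Sigma^{-1}S'^{1/2}$. The eigenvalues of $Y$ are those of $(\Sigma^{-1}S_t+I)/2$, and $\log((e^x+1)/2)\le\psi(x)$ for $x\ge0$. We obtain
\[
x_{t+1,i}\le\psi(x_{t,i})+e_{t,i},\qquad e_{t,i}\geq 0,\qquad\sum_ie_{t,i}^2\le\|E_t\|_F^2.
\]
The initial conditions of Lemma \ref{lem:scalar} hold because $\Sigma\succeq I$ and $\Tr M_0=\kappa$. The eigenvalues of $W_t$ below one have the form $e^{-x_{t,i}}$, so $\|W_t-I\|_F^2\le p_t^2+\sum_i(x_{t,i}\wedge1)^2$. Omitting the subscript at the random output time, Lemma \ref{lem:scalar} and \eqref{eq:under} yield
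\begin{equation}\label{eq:W}
\E\|W-I\|_F^2\lesssim\rho d_s+\beta^2+N^{-1}.
\end{equation}
Finally, $\widetilde h-B\mu=(\Sigma^{-1}-S^{-1})\Gamma^{-1/2}y$, and $\Gamma^{-1/2}y$ has covariance $\Sigma$. Thus
\[
\E|\widetilde h-B\mu|^2=\E\|\Sigma^{-1/2}(I-W')\|_F^2\le\E\|W-I\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enkf} (ii)]
We may assume $\sigma>0$. Condition on $S$. The vector $y'=S^{-1/2}\Gamma^{-1/2}y$ has covariance $W$. Let $X=\operatorname{Cov}(Qu,y')$ and $Y=XW^{-1/2}$. Then $Q\mu=YW^{-1/2}y'$ and $YY^\top\preceq Q\CC Q^*$, so $\|Y\|\le\sigma$.

Use the last batch to form the projection estimator for the stacked operator $A'=(\sigma^{-1}Q,\,S^{-1/2}B)$, and let $\widehat X$ be $\sigma$ times its off-diagonal block. We have $\|A'\CC A'^*\|_F\le\sigma^{-2}\|Q\CC Q^*\|_F+\|V\|_F$, and $\E\|V\|_F^2\lesssim d_s$ by \eqref{eq:under}. Hence
\[
\E\|\widehat X-X\|_F^2\lesssim\rho\big(\Tr(Q\CC Q^*)+\sigma^2d_s\big).
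\]
Let $\widetilde X$ be the Frobenius projection of $\widehat X$ onto the operator-norm ball of radius $\sigma$, and set $\mathsf K_Qy=\widetilde Xy'$. The conditional root mean square error is
\[
\|\widetilde XW^{1/2}-Y\|_F\le\sigma\|W^{1/2}-I\|_F+\|\widehat X-Y\|_F\le2\sigma\|W-I\|_F+\|\widehat X-X\|_F.
\]
Square, take expectations, and use \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enkf} (iii)]
Take $A$ and $\Sigma_X$ from the proof of Theorem \ref{thm:small}, with family (A) for the sample size $N+4m$. Since $\|\Sigma_X\|\lesssim p^8$ and $\Tr(AA^\top)=p$, a multiple of the identity serves as $\CC_0$, with $\kappa\lesssim p^9$. Here $d_s\asymp m$ and $B\mu=H_Xy$, where $H_X=I-(I+X)^{-1}$. Moreover, $\|H_X-H_{X'}\|_F\ge\|X-X'\|_F/9$.

Suppose that $h$ has mean square error at most $r$ for every $X\in\F$. Use $4m$ additional samples to simulate independent observations $y_1,\dots,y_{4m}$. Let $\mathbf Y$ and $\mathbf H$ have columns $y_j$ and $h(y_j,u_1,\dots,u_N)$. With probability at least $7/8$, the smallest singular value of $\mathbf Y$ is at least $\sqrt m/2$. By Markov's inequality, $\|\mathbf H-H_X\mathbf Y\|_F^2\le32mr$ with probability at least $7/8$. Writing $\mathbf Y^+$ for the pseudoinverse, we get
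\[
\|\mathbf H\mathbf Y^+-H_X\|_F^2\le128\,r
\]
with probability at least $3/4$. But every test based on $N+4m$ samples errs with probability at least $1/2$ for some $X$. Therefore $r\gtrsim m^2/(N+4m)\asymp(1\wedge m/N)\,d_s$.
\end{proof}

\section{Conclusions, Discussion, and Future Directions}\label{sec:conclusions}

One expected supremum decides whether a convex covariance model can be estimated uniformly over observation operators. At small lengthscale, this criterion separates two models that are equally easy in operator norm. Fields generated by local sources need logarithmically many samples, while fields that merely have local correlations need order $\lambda^{-d/2}$ when $d\ge2$. The same separation holds for the ensemble Kalman update, up to a logarithm of the signal-to-noise ratio.

The results concern one analysis step with independent Gaussian members. They control Frobenius and mean square errors, and so they complement the operator-norm theory. The lower bounds are worst-case statements that use strong cancellations in the field and accurate nonlocal observations. They do not apply to well-conditioned problems. Finally, solving the convex programs can cost much more than applying a taper.

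It would be interesting to know whether the exponent in Theorem \ref{thm:convex} can be reduced to $2$, and whether the sample splitting in \eqref{eq:iteration} is necessary. A multi-step theory would require a cone of small complexity that is approximately preserved by both the forecast and the analysis.

\appendix

\section{Proof of Lemma \ref{lem:packing}}\label{app:A}

Both families come from the greedy Gilbert--Varshamov construction. Below, $a\in(0,1/2]$ is a sufficiently small constant depending on $c_0$.

For (A), at least half of the symmetric $m\times m$ sign matrices $S$ with zero diagonal satisfy $\|S\|\lesssim\sqrt m$. Among them, choose $e^{cm^2}$ that differ pairwise in a fixed fraction of their entries, and put $X=I+a\sqrt{\varepsilon/m}\,S$. Then $N\|X-I\|_F^2\le a^2m^2$, and the squared distances are at least of order $a^2m\varepsilon$.

For (B), let $s=\lceil\sqrt{N/\log m}\rceil$ and $k=\lfloor m/(2s)\rfloor\gtrsim\sqrt m$. There are $e^{ck\log k}$ permutations of $k$ symbols that disagree pairwise in at least $k/2$ places. From their matrices, form $e^{c's^2k\log k}$ block arrays of size $s\times s$ that differ pairwise in at least half of their blocks. Use each array as the off-diagonal block of a symmetric $m\times m$ matrix $S$, padded with zeros, and put $X=I+aS/s$. The row sums of $S$ are at most $s$, so $X$ is nonnegative, diagonally dominant, and within $1/2$ of $I$ in operator norm. Finally,
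\[
N\|X-I\|_F^2\le a^2Nm/s\le a^2ms\log m,\qquad\log|\F|\gtrsim ms\log m,
\]
and the squared distances are at least of order $a^2k\asymp a^2m\varepsilon$. \qed

\section{Proof of Lemma \ref{lem:scalar}}\label{app:B}

Fix $i$ and drop it from the notation. Define
\[
a_0=2x_0,\quad a_{t+1}=\psi(a_t),\qquad b_0=0,\quad b_{t+1}=\psi(b_t)+2e_t.
\]
Since $\psi$ is increasing and convex, induction gives $x_t\le(a_t+b_t)/2$. Thus $x_t\wedge1\le a_t+(b_t\wedge1)$.

After $t_0=\lceil6\log(1+\kappa)\rceil$ steps we have $a_t\le a_0\wedge1$, and each further step multiplies $a_t$ by $2/3$. Since $\tau-t_0\ge2\log(2+\kappa N)$, for $t\ge\tau$ the sum of $a_t^2$ over all $i$ is at most $2\kappa(2/3)^{2(t-t_0)}\le2/N$.

For $b_t$, let $\phi(b)=\int_0^b(s\wedge1)\,ds$ and $v=b_t\wedge1$. Since $\phi'$ is $1$-Lipschitz,
\[
\phi(b_{t+1})-\phi(b_t)\le v\Big(2e_t-\frac v3\Big)+\frac12\Big(2e_t-\frac v3\Big)^2\le-\frac{v^2}6+6e_t^2.
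\]
Summing over $t$ gives $\sum_{t<2\tau}(b_t\wedge1)^2\le36\sum_{t<2\tau}e_t^2$. Summing over $i$ completes the proof. \qed

\end{document}
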